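# Optimal Entrainment of Phase Oscillators by Band-Limited Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oscillators are often locked to inputs much slower than themselves. The minimum-energy $N$:$M$ entrainment waveforms of Zlotnik and Li are never of this kind. They oscillate at least as fast as the locked oscillator, and they lock a band of natural frequencies of width $W$ with mean-square energy of order $W^2$. We determine how far this law extends when the input may contain only frequencies up to $B$. We use the unaveraged phase model with a smooth nonconstant phase response curve $Z$ and natural frequencies in $[\omega,\omega+W]$. Inputs are periodic, and their amplitude, period and locking ratio are free. For $W$ small compared with $B$ and $\omega$, the least energy is of order $W^2+\omega W(d\omega-B)_+/B$, where $d$ is the order of the lowest harmonic of $Z$. The quadratic law therefore becomes linear as soon as $B<d\omega$. As $B\to0$ and $W/B\to0$, the energy is at least $(1-o(1))\,\omega^2W/(2B\max Z^2)$. Trains of tapered sinc pulses attain this bound when $|Z|$ has a unique, nondegenerate global maximum. We also find the sharp constant, as $B\to0$, for the fastest local convergence to phase locking at a given small energy.

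## 1. Introduction

A rhythm that completes $M$ cycles during every $N$ cycles of a stimulus is entrained at the ratio $N$:$M$. In many examples the stimulus is the slower of the two, as when the heartbeat locks to breathing. An engineered stimulus may be slow simply because the actuator cannot follow the oscillator. It is then natural to ask how much energy entrainment requires, and which waveform uses the least.

For weak resonant forcing these questions are well understood. Averaging and the calculus of variations yield waveforms with maximum locking range [2] and with fastest convergence [3]. Zlotnik and Li [1] solved both problems, and the minimum-energy problem for ensembles, at every ratio $N$:$M$. Later work treats other norms [4], global convergence [5], stronger inputs [6], and modulated carriers of very high frequency [7].

The optimal energies in [1] do not depend on $M$. As observed there, the optimal 1:$M$ waveform is the 1:1 waveform repeated $M$ times, so it is slow in name only. If all frequencies in the input lie below that of the oscillator, the averaged model predicts a locking range of zero.

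Slow inputs can nevertheless entrain. A slowly forced phase oscillator is nearly neutral while the frozen vector field has no zero, and it is strongly contracted when a stable zero appears [8, 9]. For the sinusoidally forced Adler or Josephson equation, the resulting Arnold tongues and canards have been described in detail [10–13]. Kleptsyn, Romaskevich and Schurov [11] showed that above threshold these tongues are separated by exponentially small gaps. Our optimal pulses use this known mechanism. Those studies concern a given forcing shape, however. We know of no earlier determination of the least energy over all inputs of a given bandwidth.

In this paper we solve that problem for the unaveraged phase model with any smooth nonconstant phase response curve (PRC) $Z$. Let $P_{\min}(W,B)$ be the least mean square of a periodic input of bandwidth $B$ that locks all natural frequencies in $[\omega,\omega+W]$ to a common frequency, which is not prescribed. For $W$ small compared with $B$ and $\omega$, we prove that

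$$P_{\min}(W,B)\asymp W^2+\omega W\,\frac{(d\omega-B)_+}{B},$$

where $d$ is the order of the lowest harmonic of $Z$ and the constants depend only on $Z$ and $\omega$. The first term is the law of [1], and the second is the cost of being slow. If $|Z|$ has a unique, nondegenerate global maximum, we obtain the sharp form

$$P_{\min}(W,B)=(1+o(1))\,\frac{\omega^2}{2\max Z^2}\,\frac WB\qquad (B\to0,\ W/B\to0).$$

The lower bound combines a second-order adiabatic phase with the large sieve inequality. Phases adapted to a slow input are used in [14], and the large sieve was applied to band-limited signals in [15].

Section 2 sets up the model. Section 3 proves a linear lower bound for nonresonant inputs and extends it to state-space oscillators near a limit cycle. Section 4 treats fast entrainment, Section 5 derives the sharp energy for slow inputs, and Section 6 covers all bandwidths. Section 7 discusses the scope of the results. Two technical lemmas are proved in the appendices.

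## 2. Phase models and band-limited inputs

Fix $\omega>0$ and a smooth, nonconstant, $2\pi$-periodic function $Z$. The ensemble $\mathcal F$ consists of the oscillators

$$\dot\psi=\nu+Z(\psi)u(t),\qquad \nu\in[\omega,\omega+W]. \tag{2.1}$$

Phases are lifted to $\mathbb R$. For $h=\sum h_ke^{ik\psi}$ put $\Sigma(h)=\sum_{k\ne0}|h_k|$. Let $d$ be the least positive integer with $Z_d\neq0$, and set

$$Z_*=\max|Z|,\qquad u_*=\omega/Z_* .$$

Thus $u_*$ is the smallest magnitude of a constant input that stops the oscillator with $\nu=\omega$.

For a periodic function of time, $\langle w\rangle$ denotes its mean and $\|w\|=\langle|w|^2\rangle^{1/2}$. It has *bandwidth* $B$ if it is a trigonometric polynomial with angular frequencies in $[-B,B]$, in which case $\|\dot w\|\le B\|w\|$. Inputs are real and periodic. As in [1], the *energy* of an input is $P=\langle u^2\rangle$.

Let $u$ have period $T$, and let $N\ge1$ and $M$ be coprime integers. A solution is *locked* at the ratio $N$:$M$ if $\psi(t+NT)=\psi(t)+2\pi M$. Such a solution exists exactly when all solutions with that value of $\nu$ have mean frequency $2\pi M/(NT)$ [16]. The input *entrains* $\mathcal F$ if every $\nu\in[\omega,\omega+W]$ has a locked solution with the same ratio. We define $P_{\min}(W,B)$ as the infimum of the energies of entraining inputs of bandwidth $B$, over all periods and ratios.

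The *entrainment rate* of a locked solution is minus its Floquet exponent, $\lambda=-\langle Z'(\psi)u\rangle$. Let $\lambda_{\max}(P,B)$ be its supremum for $\nu=\omega$ over inputs of bandwidth $B$ and energy at most $P$.

In the averaged model with no bandwidth limit, the 1:1 optima of [1] are

$$P=\frac{W^2}{2\,(V(0)-\min V)},\qquad \lambda=\Big(P\sum_k k^2|Z_k|^2\Big)^{1/2}, \tag{2.2}$$

where $V(\phi)=\sum|Z_k|^2e^{ik\phi}$. Other ratios do no better.

Throughout, $c$ and $C$ are positive constants that depend only on $Z$, $\omega$ and quantities declared fixed.

## 3. Fundamental theory of nonresonant forcing

Suppose that $B<d\omega$, and put $\delta=\omega-B/d$. The oscillating part of the first-order response can then be removed exactly, whatever the amplitude of the input.

**Lemma 1: Nonresonant correction.** Let $h$ be smooth and real with $h_k=0$ for $|k|<d$. Let $w$ be real with bandwidth $B$ and the same period as $u$, and let $\nu\ge\omega$. There are functions $w_k$ of that bandwidth and period, with $\|w_k\|\le\|w\|/(|k|\delta)$, such that $G(\psi,t)=\sum h_ke^{ik\psi}w_k(t)$ satisfies

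$$\frac{d}{dt}G=h(\psi)w+G_\psi Z(\psi)u \tag{3.1}$$

along every solution of (2.1). The function $g=\sum|kh_kw_k|$ bounds $|G|$ and $|G_\psi|$, and $\|g\|\le\Sigma(h)\|w\|/\delta$. Along a locked solution,

$$|\langle h(\psi)w\rangle|\le Z_*\Sigma(h)\,\|u\|\,\|w\|/\delta. \tag{3.2}$$

**Proof:** Obtain $w_k$ by dividing the component of $w$ at frequency $\xi$ by $i(\xi+k\nu)$. For $|k|\ge d$ we have $|\xi+k\nu|\ge|k|\delta$, which gives the bounds on $w_k$ and $g$. By construction $G_t+\nu G_\psi=hw$, which is (3.1). Averaging (3.1) and applying the Cauchy–Schwarz inequality gives (3.2). □

**Theorem 1: A linear lower bound.** For all $W,B>0$,

$$P_{\min}(W,B)\ge\max\left\{\frac{W^2}{4Z_*^2},\ \frac{(\omega-B/d)_+}{2Z_*\Sigma(Z)}\,W\right\}.$$

**Proof:** Let $\psi_1$ and $\psi_2$ be locked solutions for $\omega$ and $\omega+W$. Their mean frequencies agree, so $W=\langle Z(\psi_1)u\rangle-\langle Z(\psi_2)u\rangle$. This is at most $2Z_*\sqrt P$. If $B<d\omega$, apply (3.2) with $h=Z-Z_0$ and $w=u$ to both solutions. □

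The linear bound does not depend on the phase reduction.

**Proposition 1: State-space oscillators.** Let $\dot x=f(x,p)+f_1(x,p)u$ be smooth in $x$ and in a scalar parameter $p$. Suppose that at $p_0$ the unforced system has an exponentially stable limit cycle, whose frequency satisfies $\omega'(p_0)\ne0$. Fix $B<\omega(p_0)$. There are a neighborhood $\mathcal U$ of the cycle and $c>0$ with the following property. If $p_1,p_2$ are near $p_0$, and an input of bandwidth $B$ produces solutions for these two parameters that remain in $\mathcal U$ and have equal mean frequencies, then $P\ge c\,|\omega(p_2)-\omega(p_1)|$.

**Proof:** Let $r$ be the distance to the cycle with parameter $p$. Near the cycle the asymptotic phase $\Theta$ is smooth [17], and

$$\dot\Theta=\omega(p)+(Z(\Theta,p)+O(r))u.$$

Floquet theory provides a function $E\asymp r^2$ with $\dot E\le-cr^2+Cr|u|$, uniformly for $p$ near $p_0$. Hence the upper time average of $r^2$ is at most $CP$.

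Construct $G$ as in Lemma 1 with $d$ replaced by 1, $h=Z-Z_0$ and $w=u$. Then $\frac{d}{dt}G(\Theta,t)=hu+O(g|u|)$. The mean frequency is therefore $\omega(p)+Z_0(p)\langle u\rangle+O(P)$. For $W=|\omega(p_2)-\omega(p_1)|$, subtraction gives $W\le CW\sqrt P+CP$. This proves the claim if $C\sqrt P\le1/2$. Otherwise the claim holds because $W$ is bounded. □

Our constructions for ensembles repeat a pulse with an adjustable period. The next lemma selects that period.

**Lemma 2: Tuning the period.** For $T\in[T_1,T_2]$, let $u_T$ be a $T$-periodic input, continuous in $(t,T)$, with $\int_0^T|u_T|\le U$. Suppose that $\omega(T_2-T_1)\ge2Z_*U+6\pi$. Let $F_{\nu,T}$ be the lifted flow map from $t_0$ to $t_0+T$, written in an orientation-preserving circle coordinate that is continuous in $T$ and independent of $\nu$. If

$$\min(F_{\omega+W,T}-\mathrm{id})\le\max(F_{\omega,T}-\mathrm{id}) \tag{3.3}$$

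for every $T$, then some $u_T$ entrains $\mathcal F$ at a ratio 1:$M$.

**Proof:** The right side of (3.3) is continuous in $T$ and differs from $\omega T$ by at most $Z_*U+2\pi$. It therefore equals $2\pi M$ for some $T$ and some integer $M$. The flow map increases with $\nu$, so for each $\nu\in[\omega,\omega+W]$ the number $2\pi M$ lies between the minimum and maximum of $F_{\nu,T}-\mathrm{id}$. This gives a locked solution. □

## 4. Fast entrainment of an oscillator

The optimal rate in (2.2) is proportional to $\sqrt P$. Below resonance it is proportional to $P$. The coefficient involves $\Gamma=\max ZZ'$, which is positive because $Z^2$ is periodic and nonconstant.

**Theorem 2: Fastest entrainment.** For $0<B<d\omega$ and $0<P\le u_*^2$,

$$\frac{\Gamma P}{\omega}\le\lambda_{\max}(P,B)\le\left(\Gamma+\frac{Z_*\Sigma(Z)B}{\omega-B/d}\right)\frac P\omega .$$

In particular, $\lambda_{\max}=(\Gamma+O(B))P/\omega$ as $B\to0$, uniformly for such $P$.

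**Proof:** Along a locked solution, $\frac{d}{dt}(Z(\psi)u)=\omega Z'u+ZZ'u^2+Z\dot u$ has mean zero. Hence

$$\omega\lambda=\langle ZZ'u^2\rangle+\langle(Z-Z_0)\dot u\rangle .$$

The upper bound follows from (3.2) with $w=\dot u$.

For the lower bound, we hold the oscillator for part of each period near a point $\psi^\circ$ where $ZZ'=\Gamma$. The constant input $a=-\omega/Z(\psi^\circ)$ makes $\psi^\circ$ an equilibrium with decay rate $\beta=-aZ'(\psi^\circ)=a^2\Gamma/\omega$.

Fix $B$ and $\varepsilon\in(0,\beta)$. Fix a real Schwartz function $k$ with integral 1 and Fourier transform supported in $[-B,B]$. For $T>\ell$, let $\chi$ be the $T$-periodic indicator of $[0,\ell]$, and put $u=a\,k*\chi$. This input has bandwidth $B$, is uniformly bounded, and satisfies $\int_0^T|u-a\chi|\le2|a|\int|tk(t)|\,dt$.

Choose a small arc $I$ about $\psi^\circ$. When $u$ is close enough to $a$, the vector field points into $I$ at its ends, and $Z'u\le-(\beta-\varepsilon)$ on $I$. This closeness holds on $[t_0,\ell-t_0]$ for a fixed large $t_0$. The solution with $\psi(t_0)=\psi^\circ$ thus stays in $I$ until time $\ell-t_0$. On the rest of the period, $\int|u|\le C$. With $C$ independent of $\ell$ and $T$, we obtain

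$$\int_0^Tu^2\le a^2\ell+C,\qquad \int_{t_0}^{t_0+T}Z'(\psi)u\le-(\beta-\varepsilon)\ell+C,$$

$$|\psi(t_0+T)-\psi(t_0)-\omega(T-\ell)|\le C.$$

Put $T_1=(a^2\ell+C)/P$, which exceeds $\ell$ because $P\le u_*^2\le a^2$. By continuity, the solution is locked for some $T\in[T_1,T_1+(2C+2\pi)/\omega]$, and the energy is then at most $P$. Letting $\ell\to\infty$ gives $\lambda_{\max}\ge(\beta-\varepsilon)P/a^2$. Now let $\varepsilon\to0$. □

## 5. Minimum energy entrainment of ensembles by slow inputs

We call $B\to0$, $W/B\to0$ the *slow limit*. No relation between these two rates is required. For sharpness we use the following condition, which holds for generic PRCs and for $\sin\psi$ and $1-\cos\psi$.

**(H)** One of $Z$ and $-Z$ takes the value $Z_*$ at exactly one point of the circle, and $Z''\ne0$ there.

**Theorem 3: Minimum energy in the slow limit.** For every smooth nonconstant $Z$,

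$$\frac{u_*^2}{2}\le\liminf\frac BW P_{\min}(W,B)\le\limsup\frac BW P_{\min}(W,B)<\infty .$$

Under (H), both limits equal $u_*^2/2$. If only ratios with a fixed $N$ are allowed, the lower bound increases to $Nu_*^2/2$.

The idea is as follows. The phases of the two extreme oscillators separate at rate $W$, and in a locked state their separation cannot grow by $2\pi$. A slow input can reverse the separation only by approaching the amplitude $u_*$, so it must do so about once in every time $2\pi/W$. Each isolated visit contributes at least about $\pi u_*^2/B$ to $\int u^2$.

The last assertion is made precise by the large sieve of Montgomery and Vaughan [18]. If a complex function $w$ has period $T$ and bandwidth $B$, and the points $t_j$ are at least $\Delta$ apart modulo $T$, then

$$\sum_j|w(t_j)|^2\le\Big(\frac{BT}{\pi}+1+\frac T\Delta\Big)\|w\|^2. \tag{5.1}$$

We also need to follow the separation below threshold. Since $P$ may be arbitrarily small compared with $B$, the accumulated error must be quadratic in the input. The following lemma, proved in Appendix A, provides this.

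**Lemma 3: Separation below threshold.** Fix $0<a_0<u_*$. There is a smooth function $\theta(\psi,a)$, defined for $|a|\le a_0$, with $\theta_\psi>0$ and $\theta(\psi+2\pi,a)=\theta(\psi,a)+2\pi$, for which the following holds. Let $W\le B\le\omega/2$, and let $u$ have bandwidth $B$ and energy $P$. Then there are continuous functions $b,e\ge0$ with the same period as $u$ such that:

1. $\langle e\rangle\le CB^2P$.
2. If $T\ge1/B$ is a period and the points $t_j$ are at least $1/B$ apart modulo $T$, then $\sum b(t_j)^2\le CB^3TP$.
3. Let $\psi_1,\psi_2$ be any solutions for $\omega$ and $\omega+W$, and put $D=\theta(\psi_2,u)-\theta(\psi_1,u)$. If $|u|\le a_0$ on $[t',t'']$, then

$$W(t''-t')-\mathcal E\le D(t'')-D(t')\le W\int_{t'}^{t''}(1+C|u|)\,dt+\mathcal E, \tag{5.2}$$

where $\mathcal E=CW+b(t')+b(t'')+\int_{t'}^{t''}e\,dt$.

### 5.1. Lower bound for arbitrary waveforms

Fix $0<a_0<u_*$ and $L\ge1$. Let $W\le B\le\omega/2$, and let $u$ entrain $\mathcal F$ at the ratio $N$:$M$. Take locked solutions $\psi_1,\psi_2$ for $\omega$ and $\omega+W$.

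We first order their translates. Choose integers with $jM+lN=1$, and define $(S\psi)(t)=\psi(t+jT)+2\pi l$. This operation preserves solutions and their order, and $S^N\psi_i=\psi_i+2\pi$. Distinct solutions of one equation do not meet, so $S\psi_1>\psi_1$.

Each difference $\psi_2-S^n\psi_1$ is periodic and has derivative $W>0$ at any zero. It therefore has no zero. After replacing $\psi_1$ by a suitable $S^n\psi_1$, we have

$$\psi_1<\psi_2<S\psi_1<S\psi_2<\dots<S^{N-1}\psi_2<\psi_1+2\pi .$$

Whenever $|u|\le a_0$, the sum of the separations $D$ of the $N$ pairs $(S^n\psi_1,S^n\psi_2)$ thus lies in $(0,2\pi)$. Summing (5.2) over these pairs gives

$$W(t''-t')\le\frac{2\pi}N+CW+b(t')+b(t'')+\int_{t'}^{t''}e\,dt \tag{5.3}$$

on every interval where $|u|\le a_0$. If $|u|\le a_0$ at all times, letting $t''\to\infty$ yields

$$W\le CB^2P. \tag{5.4}$$

Otherwise, take a multiple $T'$ of the period with $BT'\ge2L$. Within the set $\{|u|\ge a_0\}$, choose a maximal collection $t_1,\dots,t_K$ of points at least $L/B$ apart modulo $T'$. By (5.1),

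$$Ka_0^2\le\frac{BT'}{\pi}\Big(1+\frac{2\pi}L\Big)P. \tag{5.5}$$

Delete the open intervals of radius $L/B$ about these points. At most $K$ arcs remain, and their total length is at least $T'-2KL/B$. By maximality, $|u|<a_0$ on these arcs.

The left endpoints are among the points $t_j+L/B$, and the right endpoints are among the points $t_j-L/B$. Part 2 of Lemma 3 applies to each family. Since $b\le B+b^2/B$, the sum of $b$ over all endpoints is at most $2KB+CB^2T'P$. Summing (5.3) over the arcs now gives

$$WT'\le K\Big(\frac{2\pi}N+\frac{2LW}B+CB\Big)+CB^2T'P.$$

Together with (5.5), this yields

$$W\le\frac{2BP}{a_0^2}\Big(1+\frac{2\pi}L\Big)\Big(\frac1N+\frac{LW}{\pi B}+CB\Big). \tag{5.6}$$

With $C$ large enough, (5.6) also covers the case (5.4). Take the slow limit, and then let $L\to\infty$ and $a_0\to u_*$. This proves both lower bounds in Theorem 3.

### 5.2. Sinc pulses attain the bound

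Changing the signs of $Z$ and $u$ if necessary, assume that $\max Z=Z_*$. Under (H), use the sign that it provides. By Sard's theorem, $Z$ has a regular value $z\in(\frac23Z_*,Z_*)$ with $z>\min Z$. Fix such a value and put $A=\omega/z$. Then $f_0=\omega-AZ$ has $2m$ zeros on the circle for some $m\ge1$, and all are simple.

Fix $\eta\in(0,\frac14)$, and let

$$s(\tau)=\int_{-1}^1\sigma(\xi)\cos(\xi\tau)\,d\xi,$$

where $\sigma\ge0$ is smooth, even, supported in $[-1,1]$, and has integral 1. Then $s$ is a Schwartz function, $s(0)=1$, and $s'<0$ on $(0,2]$. Take $\sigma$ close to $\frac12$ in $L^2[-1,1]$, so that $s$ is close to $\sin\tau/\tau$ both uniformly and in $L^2$. We may then assume

$$s>0\text{ on }[0,2],\qquad |s(\tau)|\le0.47\text{ for }|\tau|\ge2,\qquad \int s^2\le\pi(1+\eta).$$

The input is

$$u_T(t)=-A\sum_{j\in\mathbb Z}s(B(t-jT)),\qquad 1-2\eta\le\frac{mWT}{2\pi}\le1-\eta. \tag{5.7}$$

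It is even, and it has bandwidth $B$ by Poisson summation. In the slow limit $BT\to\infty$, and the following hold uniformly in $T$:

- $u_T(\tau/B)\to-As(\tau)$ in $C^1[-2,2]$;
- eventually $|u_T|\le\frac34u_*$ on $[2/B,T-2/B]$;
- $\int_0^T|u_T|\le C/B$ and $BTP\to A^2\int s^2$.

Appendix B proves that a pulse collapses each basin of attraction of $f_0$, despite the difference in natural frequencies.

**Lemma 4: Collapse by a pulse.** Let $y<y'$ be fixed, with $f_0(y)>0>f_0(y')$ and exactly one zero of $f_0$ between them. Under (5.7), start a solution for $\omega$ at $y$ and a solution for $\omega+W$ at $y'$, both at time 0. Their distance at time $2/B$ tends to zero in the slow limit, uniformly in $T$.

Choose one point $y_i$ between each two consecutive zeros of $f_0$. Number them in increasing order so that $y_{i+2m}=y_i+2\pi$ and $f_0(y_i)>0$ for even $i$. Let $\psi_i(0)=y_i$, with natural frequency $\omega$ for even $i$ and $\omega+W$ for odd $i$.

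Lemma 4 gives $\psi_{2i+1}-\psi_{2i}=o(1)$ at time $2/B$. Since $u_T$ is even, $-\psi(-t)$ solves (2.1) with the PRC $Z(-\psi)$. The same lemma therefore gives $\psi_{2i+2}-\psi_{2i+1}=o(1)$ at time $t_0=-2/B$.

Apply Lemma 3 with $a_0=\frac34u_*$. At time $t_0$, the $2m$ consecutive differences of the numbers $\theta(\psi_i,u_T)$ add up to $2\pi$. Hence some pair $(\psi_{2i},\psi_{2i+1})$ has

$$D(t_0)\ge2\pi/m-o(1).$$

For this pair $D(2/B)=o(1)$. Because $BTP$ is bounded, parts 1 and 2 of Lemma 3 give $\int_0^Te\le CB$ and $b\le CB$. Applying (5.2) on $[2/B,t_0+T]$, we obtain

$$D(t_0+T)\le WT+o(1)\le(1-\eta)\,2\pi/m+o(1).$$

Eventually $D(t_0+T)<D(t_0)$. Over one period the solution for $\omega+W$ thus advances less than the solution for $\omega$, in the coordinate $\theta(\cdot,u_T(t_0))$. This gives (3.3).

The interval of periods in (5.7) has length of order $1/W\gg1/B$, so Lemma 2 yields an entraining input. Consequently

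$$\limsup\frac BWP_{\min}(W,B)\le\frac{mA^2}{2}\cdot\frac{1+\eta}{1-2\eta}.$$

Under (H), every $z$ slightly below $Z_*$ is a regular value with $m=1$. Letting $z\to Z_*$ and $\eta\to0$ completes the proof of Theorem 3. □

## 6. Minimum energy at arbitrary bandwidth

It remains to connect the slow limit with the resonant regime of [1].

**Theorem 4: The energy law for all bandwidths.** For every smooth nonconstant $Z$ and every $\omega>0$ there are $c,C>0$ such that, for all $B>0$ and $0<W\le c\min(B,\omega)$,

$$C^{-1}\le\frac{P_{\min}(W,B)}{W^2+\omega W(d\omega-B)_+/B}\le C.$$

### 6.1. Case I: The bandwidth is well below resonance

Theorem 3 gives $B_0\le\omega/2$ and $c_0>0$ such that $P_{\min}\asymp W/B$ for $B\le B_0$ and $W\le c_0B$. This proves Theorem 4 for $B\le B_0$.

For every $B\ge B_0$, the required lower bound follows from Theorem 1. For small $W$ we also have $P_{\min}(W,B)\le P_{\min}(W,B_0)\le CW$. This is the required upper bound on $B_0\le B\le d\omega-\kappa_0$, for any fixed $\kappa_0>0$.

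### 6.2. Case II: The bandwidth is near or above resonance

We choose $\kappa_0$ below and show that $P_{\min}\le CW(W+(d\omega-B)_+)$ for $B\ge d\omega-\kappa_0$ and small $W$. The input consists of bursts of a carrier just below resonance.

Fix a strictly positive Schwartz function $q$ with Fourier transform supported in $[-1,1]$. One example is a Gaussian convolved with the square of a nonzero real Schwartz function whose transform is supported in $[-\frac12,\frac12]$. Fix $R$ so large that

$$\max|Z'|\int_{|\tau|>R}q\le\frac Q4,\qquad\text{where } Q=d|Z_d|\int_{-R}^Rq.$$

Then fix $a$ so large that $aQ\ge4$ and $a|Z_d|q>4$ on $[-R,R]$. Define

$$w(t)=a\kappa\,q(\kappa t)\cos\big(d(\omega-2\kappa)t\big),\qquad u_T(t)=\sum_jw(t-jT).$$

For small $\kappa>0$, the input $u_T$ has bandwidth $d\omega-\kappa$, and $\int_0^T|u_T|\le U:=a\int q$. If $\kappa T\ge1$, then $|u_T|\le C\kappa$, so $P\le C\kappa/T$.

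First apply the single burst $w$ to the oscillator with $\nu=\omega$, starting at $t_0=-R/\kappa$. Put $\tau=\kappa t$, $\phi=\psi-(\omega-2\kappa)t$, and $\zeta=\int_{t_0}^tZ'(\psi)w$. By the averaging theorem [19], as $\kappa\to0$ these variables converge on $|\tau|\le R$ to solutions of

$$\phi'=2+a|Z_d|q\cos(d\phi+\alpha),\qquad \zeta'=-ad|Z_d|q\sin(d\phi+\alpha),$$

where $\alpha=\arg Z_d$. The interval $\pi/2\le d\phi+\alpha\le2\pi/3$ is forward invariant. An averaged solution starting there has $\zeta(R)\le-\frac{\sqrt3}2aQ$.

Now use $u_T$. On $|\tau|\le R$, the other bursts have an $L^1$ norm that tends to zero as $\kappa T\to\infty$, so their effect tends to zero by Gronwall's inequality. The rest of the period contributes at most $aQ/4$ to $\int Z'(\psi)u_T$. The integral over the full period is $\log F'_{\omega,T}$, and $(\frac{\sqrt3}2-\frac14)aQ>2$. Hence there are $\kappa_0>0$ and $K_0\ge\max(1,2R)$ such that $\log F'_{\omega,T}\le-1$ at some point whenever $\kappa\le\kappa_0$ and $\kappa T\ge K_0$.

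With $E=e^{U\max|Z'|}$, the variational equations give

$$|(\log F'_{\nu,T})'|\le UE\max|Z''|,\qquad 0\le\partial_\nu F_{\nu,T}\le ET.$$

By the first bound, $F'_{\omega,T}\le e^{-1/2}$ on an arc of fixed length. The maximum and minimum of $F_{\omega,T}-\mathrm{id}$ therefore differ by at least a fixed $\mu_0>0$. By the second bound, (3.3) holds whenever $WET\le\mu_0$.

Put $\mu=\mu_0/(2E)$, and take

$$T\in[\mu/W,\,2\mu/W],\qquad \kappa=\max\{d\omega-B,\ K_0W/\mu\}.$$

For small $W$ we have $\kappa\le\kappa_0$ and $\kappa T\ge K_0$, and the input has bandwidth $B$. Lemma 2 gives an entraining input with $P\le C\kappa W$. This completes the proof of Theorem 4. □

## 7. Discussion

The optima (2.2) are determined by the power spectrum of the PRC. The slow optima are determined by two pointwise quantities, $\max|Z|$ and $\max ZZ'$. For $Z=\sin\psi$, the energy $W^2/2$ in (2.2) becomes $\omega^2W/(2B)$ in the slow limit, and the rate $\sqrt{P/2}$ becomes $P/(2\omega)$. Reducing a small bandwidth further reduces the locking range in proportion, but leaves the best local rate almost unchanged.

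The pulses (5.7) have small energy because they are sparse. Their amplitude is near $u_*$, so they are not weak in the sense of [1]. This is unavoidable: by (5.4), inputs bounded by a fixed $a_0<u_*$ require $P\ge cW/B^2$. Our constructions are statements about the model (2.1), which need not describe a higher-dimensional oscillator at such amplitudes. For state-space systems we have proved only the lower bound of Proposition 1.

The lower bounds hold for every locked frequency, whereas the constructions choose that frequency through Lemma 2. We have not determined the sharp constant at a fixed bandwidth, without (H), or for a prescribed $N\ge2$.

## Conclusions

For a fixed bandwidth, the quadratic energy law of averaged entrainment theory holds in order of magnitude exactly when the input can reach the lowest resonant frequency $d\omega$. Below that frequency, a narrow ensemble of phase oscillators can still be entrained with small energy, but the cost is linear in the locking range. In the slow limit, under (H), the cost is asymptotically $u_*^2W/(2B)$ and is approached by sparse trains of tapered sinc pulses.

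## Appendix A. Separation of phases below threshold

**Proof of Lemma 3:** For $|a|\le a_0$ and $\nu\in[\omega,2\omega]$, the frozen field $f=\nu+aZ$ is bounded away from zero. Its frequency is $\Omega(a,\nu)=2\pi/\int_0^{2\pi}f^{-1}d\psi$. By the Cauchy–Schwarz inequality,

$$\partial_\nu\Omega=\frac{2\pi\int f^{-2}}{(\int f^{-1})^2}\ge1,$$

with equality at $a=0$. Thus

$$W\le\Omega(a,\omega+W)-\Omega(a,\omega)\le W(1+C|a|). \tag{A.1}$$

Define $\vartheta(\psi,a,\nu)=\Omega\int_0^\psi f^{-1}+\gamma(a,\nu)$. The derivative $\vartheta_a$ is periodic in $\psi$. Choose $\gamma$, by integration in $a$, so that $\int_0^{2\pi}\vartheta_af^{-1}d\psi=0$. There is then a smooth periodic function $H(\psi,a,\nu)$ of zero mean in $\psi$ with $fH_\psi=\vartheta_a$.

Put $h=H(\cdot,0,\nu)$. Differentiation gives $h''=(Z_0-Z)/\nu^2$, so Lemma 1 applies to $h$ with $w=\ddot u$. While $|u|\le a_0$, every solution satisfies

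$$\frac d{dt}\big(\vartheta-H\dot u+G\big)=\Omega(u,\nu)-H_a\dot u^2-(H-h)\ddot u+G_\psi Zu, \tag{A.2}$$

where $\vartheta$ and $H$ are evaluated at $a=u(t)$. Here $|H-h|\le C|u|$.

Let $g$ be the sum of the majorants from Lemma 1 for $\nu=\omega$ and $\nu=\omega+W$, so that $\|g\|\le CB^2\sqrt P$. Set

$$b=C|\dot u|+g,\qquad e=C(\dot u^2+|u\ddot u|+|u|g).$$

Part 1 follows from the Cauchy–Schwarz inequality. For part 2, apply (5.1) to $\dot u$ and to each $w_k$. Minkowski's inequality then gives $(\sum b(t_j)^2)^{1/2}\le C\sqrt{BT}\,B\sqrt P$.

Finally, put $\theta(\psi,a)=\vartheta(\psi,a,\omega)$, which differs from $\vartheta(\psi,a,\omega+W)$ by at most $CW$. Integrate (A.2) along both solutions, subtract, and use (A.1). This proves part 3. □

## Appendix B. Passage through threshold

**Proof of Lemma 4:** Write $u=u_T$. For $r\in[0,1]$, let $\psi(t,r)$ be the solution with $\nu=\omega+rW$ and initial value $y+r(y'-y)$. Put $X=\partial_r\psi>0$ and $p=\dot\psi$. Then $|p|\le C$ and

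$$\dot X=Z'u\,X+W,\qquad \dot p=Z'u\,p+Z\dot u. \tag{B.1}$$

It suffices to show that $X(2/B)\to0$ uniformly in $r$ and $T$.

At the zero of $f_0$ in $(y,y')$, both $Z$ and $Z'$ are positive. Fix a closed interval $I\subset(y,y')$ about this zero on which $Z,Z'\ge c$. Fix $\tau_1\in(0,2)$ so small that, for $0\le\tau\le\tau_1$, the field $\omega-As(\tau)Z$ is nonzero and has the sign of $f_0$ on $[y,y']\setminus\operatorname{int}I$.

Far enough into the slow limit, all these solutions enter $I$ in bounded time and remain there until $t_1=\tau_1/B$. During that stay, $-C\le Z'u\le-c$. We also have $cB\le\dot u\le CB$ on $[t_1/2,2/B]$. Variation of constants in (B.1) gives

$$X(t_1)\le C(W+e^{-c/B}),\qquad p(t_1)\ge cB. \tag{B.2}$$

On $[t_1,2/B]$ we have $-2A\le u<0$. Whenever $p\le\omega/2$, it follows that $Z(\psi)\ge\omega/(4A)$, and hence $Z\dot u\ge c_1B$ for a fixed $c_1>0$. In particular $\dot p>0$ at any zero of $p$, so $p$ remains positive. The ratio $Y=X/p$ satisfies

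$$\dot Y=\frac{W-YZ\dot u}{p}.$$

Suppose that $Y\ge W/(c_1B)$. If $p\le\omega/2$, then $\dot Y\le0$. If $p>\omega/2$, then $\dot Y\le CBY$. The time interval has length at most $2/B$, so $Y\le C\max\{Y(t_1),W/B\}$ throughout. By (B.2) and the bound on $p$,

$$X(2/B)\le C\,\frac{W+e^{-c/B}}{B},$$

which tends to zero in the slow limit. □
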